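# The value of a hint: How much can a loss predictor save in contextual bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Luo and Agarwal (2020) showed that a loss predictor with total squared error at most $V$ lowers the optimal regret of contextual bandits to roughly $\min\{\sqrt T,\sqrt V\,T^{1/4}\}$. Their upper and lower bounds differ in the number of actions $K$, the number of policies $N$, and logarithmic factors. We close these gaps for all $N\ge KT$. Up to universal constants, the minimax regret is $R=\min\{B,\sqrt{VB}\}$, where
$$
B=\min\Big\{T,\sqrt{\tfrac{(K-1)T\ln N}{\Lambda}}\Big\},\qquad \Lambda=\ln\Big(e+\min\Big\{\tfrac TV,\sqrt{\tfrac{T}{K\ln N}}\Big\}\Big).
$$
Because of the logarithm in the denominator, a predictor helps as soon as $V=o(T)$, far beyond the range $V=o(\sqrt T)$ found earlier.

For classes of superpolynomial size we also find leading constants. When $V=o(B)$, the regret is asymptotic to $(\sqrt3-\frac32)^{1/4}R$ for i.i.d. data and to $R$ against adaptive adversaries. Oblivious adversaries lie strictly between the two.

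## 1 Introduction

An online learner is often given a prediction $m_t$ of the loss vector $\ell_t$ before it acts. In many problems this lets the total error $\mathcal E=\sum_t\|\ell_t-m_t\|_\infty^2$ replace the horizon $T$ in the regret bound (Rakhlin and Sridharan, 2013; Wei and Luo, 2018).

Contextual bandits behave differently. Write $d=K\ln N$, so that Exp4 has regret $O(\sqrt{dT})$ (Auer et al., 2002). Wei, Luo and Agarwal (2020) asked whether $\mathcal E=o(T)$ suffices to beat this rate. Given a budget $\mathcal E\le V$, they found the optimal powers of $V$ and $T$, and concluded that predictors help only when $V=o(\sqrt T)$. That conclusion holds up to logarithmic factors. The true order of the regret remained open.

We determine this order and, in most cases, the leading constant. Table 1 compares the results.

| | Stochastic | Oblivious | Adaptive |
|---|---|---|---|
| Earlier upper bound | $\tilde O(\sqrt V(dT)^{1/4})$ | $O(\sqrt{dV}\,T^{1/4}+d\sqrt V)$ | not treated |
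| Earlier lower bound | $\tilde\Omega(\sqrt V(KT)^{1/4})$ | $\tilde\Omega(\sqrt V(KT)^{1/4})$ | as for oblivious |
| Minimax regret (Theorem 1) | $\Theta(R)$ | $\Theta(R)$ | $\Theta(R)$ |
| Constant, $V\ll B$ (Theorem 2) | $(\sqrt3-\frac32)^{1/4}\approx0.694$ | in $[0.861,\,0.911]$ | $1$ |
| Constant, $B\ll V\ll T$ (Theorem 2) | $1/\sqrt2$ | $1$ | $1$ |

*Table 1. The earlier bounds are from Wei et al. (2020), shown for $d\le T$ and $V\le\sqrt{KT}$.*

- (Section 2) We prove the lower bound $\Omega(R)$ for $N\ge KT$, even for i.i.d. data. Unlike the earlier bound, it grows with $N$.
- (Section 3) We give an algorithm with regret $O(R)$ for every finite class. For small $V$, it improves the earlier adversarial bound by a factor of at least $(d\ln(T/d))^{1/4}$ in order. Its leading constant is optimal against adaptive adversaries.
- (Section 4) For i.i.d. data, stopping the algorithm at a random time gives a smaller constant, which is also optimal.

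**Techniques.** Three ideas drive the results.

- *Thin exploration.* We explore about $\Lambda$ times less than the usual Exp4 analysis requires. One observation may then multiply a weight by nearly $e^\Lambda$, which is affordable because large errors are rare.
- *Random caps.* We clip large errors at a random level. This lowers the cost of exploration without increasing the worst-case bias.
- *Hiding a policy.* Our lower bounds plant a good policy among random ones and mask it with decoy errors. Superposing several such secrets lets a non-adaptive environment imitate an adaptive one.

**Related work.** The closest work is Wei et al. (2020). We use their action remapping, and our hard instances share their pattern of one safe action and rarely useful risky actions. Jia et al. (2024) use a similar pattern for variance-dependent bounds under realizability. Erez et al. (2024) study the instability of Exp4 under sparse negative losses, and remove it at an additive cost linear in $N$. Without predictors, the dependence on $N$ was studied by Seldin and Lugosi (2016) and Chase, Ito and Mehalel (2025). The exact asymptotic constant under full information is due to Cesa-Bianchi et al. (1997).

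Several of our tools adapt known ideas. Treating low-probability actions separately appears in Allen-Zhu, Bubeck and Li (2018). Random stopping is a classical online-to-batch device (Helmbold and Warmuth, 1995). Our hiding lemma is an interactive form of soft covering (Wyner, 1975; Cuff, 2016), and our layers resemble superposition coding (Cover, 1972). All proofs below are self-contained.

## 2 Problem Description and Lower Bounds

The learner knows the horizon $T$, a budget $V\in(0,T]$, and a class $\Pi\subseteq[K]^{\mathcal X}$ of at most $N$ policies, where $K,N\ge2$. In round $t$ the environment picks a context $x_t$ and vectors $m_t,\ell_t\in[0,1]^K$. The learner sees $x_t$ and $m_t$, plays $a_t$, and observes $\ell_t(a_t)$. Its regret is
$$
\mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big).
$$
We consider three settings. The first two are those of Wei et al. (2020).

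- *Stochastic:* the triples $(x_t,m_t,\ell_t)$ are i.i.d. and $\mathbb E[\mathcal E]\le V$.
- *Oblivious:* the triples are fixed in advance and $\mathcal E\le V$.
- *Adaptive:* each triple may depend on earlier actions, and $\mathcal E\le V$ on every run.

Let $\mathcal R_{\rm sto},\mathcal R_{\rm obl},\mathcal R_{\rm ada}$ denote the minimax regret for the hardest class of at most $N$ policies. With $d=K\ln N$, set
$$
\Lambda=\ln\big(e+\min\{T/V,\sqrt{T/d}\}\big),\quad B=\min\Big\{T,\sqrt{\tfrac{(K-1)T\ln N}{\Lambda}}\Big\},\quad R=\min\{B,\sqrt{VB}\}.\tag{1}
$$

**(Q1)** *How does the minimax regret depend on $K,N,T$ and $V$ together?*

**Theorem 1.** *There are universal constants $c,C>0$ such that, in all three settings, the minimax regret is at most $CR$. If $N\ge KT$, it is at least $cR$.*

Thus, for $N\ge KT$ and $d=o(T)$, regret $o(\sqrt{dT})$ is achievable exactly when $V=o(T)$. For example, if $N=T^{O(1)}$ and $K,V\le T^{0.99}$, the regret is $O(\min\{\sqrt{KT},\sqrt V(KT)^{1/4}\})$, with no factor of $\ln N$.

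**(Q2)** *What is the leading constant, and does it depend on the setting?*

All limits are taken along sequences of parameters satisfying
$$
V/T\to0,\qquad d/T\to0,\qquad \ln N/\ln T\to\infty.\tag{2}
$$

**Theorem 2.** *Assume (2), and let $c_*=(\sqrt3-\frac32)^{1/4}$.*

*(a) Small error. If $V/B\to0$, then $\mathcal R_{\rm sto}/R\to c_*$, $\mathcal R_{\rm ada}/R\to1$, and*
$$
(4/3)^{3/4}c_*-o(1)\le\mathcal R_{\rm obl}/R\le\sqrt{2\sqrt2-2}+o(1).
$$

*(b) Large error. If $V/B\to\infty$, then $\mathcal R_{\rm sto}/R\to1/\sqrt2$, $\mathcal R_{\rm obl}/R\to1$, and $\mathcal R_{\rm ada}/R\to1$.*

The upper bounds are Theorems 4, 6 and 7. The lower bounds are proved in Appendices A and B, along the following lines.

A secret policy leaves the safe action in a fraction $\theta$ of the rounds, and its loss is then much lower than predicted. In a fraction $\rho$ of the rounds, all risky actions look equally good. Each time the learner happens to match the secret policy's risky action, that policy's likelihood grows by only $1/\rho$.

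Finding the policy therefore takes about $(K-1)\ln N/(\theta\ln(1/\rho))$ risky plays, while ignoring it wastes $\theta T$ opportunities. The budget permits $\ln(1/\rho)\approx\Lambda$, and the two costs balance at $\theta T\approx B$.

**Other notation.** Let $a_t^*\in\arg\min_a m_t(a)$. We write $\Delta_t(a)=m_t(a)-m_t(a_t^*)$ for the predicted gap, $y_t=m_t-\ell_t$ for the error, and $\xi_t=\|y_t\|_\infty$. Also $(z)_+=\max\{z,0\}$.

## 3 Algorithms for Adversarial Environments

Suppose errors are clipped at $h$ and the learning rate is $\eta$. The usual analysis plays every action with probability at least $\eta h$, so that one update multiplies a weight by at most $e$.

We allow a factor of $e^L$ instead. This divides the exploration cost by $L$ and multiplies the second-order term by about $e^L$. The second-order term scales with $V$ rather than $h^2T$, so we can afford $L\approx\ln(h^2T/V)$.

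> **Algorithm 1: Exp4 with thin exploration**
>
> **Parameters:** $\eta,h>0$, $L\ge1$, and caps $c_t(a)\in[0,h]$, which may depend on $m_t$.
>
> Let $Q_1$ be uniform on $\Pi$. In round $t$:
>
> 1. Let $\phi_t(a)=a$ if $\Delta_t(a)\le1/(2\eta)$, and $\phi_t(a)=a_t^*$ otherwise. Let $q_t(a)$ be the $Q_t$-mass of policies with $\phi_t(\pi(x_t))=a$.
> 2. Call $a$ *heavy* if $q_t(a)\ge4\eta h$, and *light* otherwise. Let $D_t(a)=\Delta_t(a)\mathbf 1[a\text{ heavy}]$, and form the distribution $\bar q_t(a)\propto q_t(a)e^{-\eta D_t(a)}$.
> 3. Obtain $\tilde q_t$ from $\bar q_t$ by moving the mass of all light actions to $a_t^*$.
> 4. Set $\mu_t(a)=\frac\eta L(c_t(a)-\Delta_t(a))_+$. Play $a_t\sim p_t=(1-\|\mu_t\|_1)\tilde q_t+\mu_t$.
> 5. Set $g_t(a)=-D_t(a)+\mathbf 1[a=a_t]\,u_t(a_t)/p_t(a_t)$, where
> $$u_t(a)=\begin{cases}\min\{y_t(a),h\},&a\text{ heavy},\\ \big(\min\{y_t(a),c_t(a)\}-\Delta_t(a)\big)_+,&a\text{ light}.\end{cases}$$
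> 6. Update $Q_{t+1}(\pi)\propto Q_t(\pi)\exp\big(\eta\, g_t(\phi_t(\pi(x_t)))\big)$.

The next lemma separates the regret of $\tilde q_t$ from the cost of exploring. Proofs for this section are in Appendix C.

**Lemma 3.** *Suppose $K\eta h\le\frac12$ and $\mathbb E\sum_{t\le n}\xi_t^2\le nV/T$. Suppose also that, for some $\varepsilon\in(0,1]$, every cap with $c_t(a)>\Delta_t(a)$ satisfies $c_t(a)\ge\varepsilon h$. Fix $\pi\in\Pi$ and put*
$$
\mathrm{Bias}_n=\mathbb E\sum_{t\le n}\big(y_t(\pi(x_t))-c_t(\pi(x_t))\big)_+,\qquad \zeta=16K\eta h\sqrt{\frac VT}+\frac{10K\eta e^LV}{\varepsilon LT}.
$$
*Then, even in an adaptive environment,*
$$
\mathbb E\sum_{t\le n}\big(\langle\tilde q_t,\ell_t\rangle-\ell_t(\pi(x_t))\big)\le\frac{\ln N}\eta+\mathrm{Bias}_n+n\zeta,\tag{3}
$$
$$
\langle p_t-\tilde q_t,\ell_t\rangle\le\langle\mu_t,\Delta_t\rangle+2K\eta h\,\xi_t.\tag{4}
$$

Taking $n=T$ and using Cauchy–Schwarz, the regret against $\pi$ is at most
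$$
\frac{\ln N}\eta+\mathbb E\sum_t\langle\mu_t,\Delta_t\rangle+\mathrm{Bias}_T+2T\zeta.\tag{5}
$$
With constant caps $c_t(a)=h$, the main terms tune to $hB+V/(4h)$, and the second disappears if $h=1$. This yields our general bound.

**Theorem 4.** *For all $K,N,T,V$ there is an algorithm that, in all three settings, ensures*
$$
\mathrm{Reg}\le\Big(1+O\Big(\frac{\ln(e\Lambda)}\Lambda\Big)\Big)R.
$$

The bias involves only over-predictions on the comparator's own actions. Only those errors pay the factor $T^{1/4}$.

**Corollary 5.** *Suppose the learner also knows $V_0\ge\mathbb E\sum_t(y_t(\pi^*(x_t)))_+^2$ for some optimal policy $\pi^*$. Then it can ensure $\mathrm{Reg}=O\big(\sqrt{dV}+\sqrt{V_0}\,(dT)^{1/4}\big)$.*

**Random caps.** An oblivious adversary cannot tailor its errors to a cap it does not know. For a *level* $v\in[0,h]$, we use the caps $c_t(a)=c(v,\Delta_t(a))$, where
$$
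c(v,\Delta)=\begin{cases}v,&v\ge2\Delta,\\ \min\{\Delta,h\},&v<2\Delta.\end{cases}\tag{6}
$$
This function is nondecreasing in $v$. For $v$ uniform on $[0,h]$ and any real $y$,
$$
\mathbb E\,(y-c(v,\Delta))_+\le\mathbb E\,(y-v)_+\le\frac{y^2}{2h}.\tag{7}
$$
The first step is Jensen's inequality: on the event $v<2\Delta$, the cap is at least the conditional mean of $v$. Drawing the level once, and tuning $\eta$ to it, gives the following.

**Theorem 6.** *Assume (2) and $V/B\to0$. Against oblivious adversaries, regret $(\sqrt{2\sqrt2-2}+o(1))R$ is achievable.*

## 4 Algorithms for Stochastic Environments

With i.i.d. data, the learner can explore early and then stop. By (3), the iterate $\tilde q_t$ at a uniformly random time is good. Stopping at that time avoids paying for any later exploration.

> **Algorithm 2: Thin exploration with random stopping**
>
> Let $n=\lceil\varepsilon T\rceil$ and draw $\tau$ uniformly from $[n]$.
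>
> 1. Run Algorithm 1 in rounds $t<\tau$. For large error, use $c_t(a)=h=1$. For small error, use the caps (6) at level $v_t=h\max\{t/n,\varepsilon\}$.
> 2. From round $\tau$ on, keep the weights $Q_\tau$ fixed and play from $\tilde q_t$, computed by steps 1–3 of Algorithm 1.

The level rises over time, so the most expensive exploration is the least likely to be carried out.

**Theorem 7.** *Assume (2). With suitable parameters, Algorithm 2 has regret at most $(c_*+o(1))R$ if $V/B\to0$, and at most $(1/\sqrt2+o(1))R$ if $V/B\to\infty$.*

The proof is in Appendix D.

Some questions remain open. We only bracket the small-error constant for oblivious adversaries. For $V=\Theta(B)$ or polynomial $N$ we give the order but not the constant, and our lower bound needs $N\ge KT$. Our algorithms also enumerate $\Pi$, whereas the stochastic algorithm of Wei et al. (2020) is oracle-efficient.

## References

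- Z. Allen-Zhu, S. Bubeck, Y. Li. Make the minority great again: First-order regret bound for contextual bandits. ICML, 2018.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. *JACM*, 1997.
- Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.
- T. Cover. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.
- P. Cuff. Soft covering with high probability. ISIT, 2016.
- L. Erez, A. Cohen, T. Koren, Y. Mansour, S. Moran. The real price of bandit information in multiclass classification. COLT, 2024.
- D. Helmbold, M. Warmuth. On weak learning. *JCSS*, 1995.
- Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
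- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- Y. Seldin, G. Lugosi. A lower bound for multi-armed bandits with expert advice. EWRL, 2016.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- C.-Y. Wei, H. Luo, A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? COLT, 2020.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## Appendix A. A Hiding Lemma

Call action 1 *safe* and the others *risky*. Consider a game with $n$ experts, one of which is chosen uniformly to be *secret*.

In round $t$, each expert independently recommends a uniform risky action with probability $\theta_t$, and the safe action otherwise. The rate $\theta_t$ is a fixed function of $a_1,\dots,a_{t-1}$. The learner sees all recommendations and picks $a_t$.

The round is a *hit* if $a_t$ is risky and the secret expert recommends it. After a risky play, the learner sees a bit. This bit is 1 on a hit, and an independent Bernoulli$(\rho)$ variable otherwise. The learner's *exposure* is $\sum_t\theta_t\mathbf 1[a_t\ne1]$.

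**Lemma 8.** *Suppose that, whatever it observes, the learner makes at most $X$ risky plays and has exposure at most $(K-1)\nu$. For every integer $k\ge0$ with $k+1>\nu$,*
$$
\Pr[\text{more than }k\text{ hits}]\le2\min\Big\{\frac\nu{k+1},\frac\nu{(k+1-\nu)^2}\Big\}+\frac{X\ln(2KT)}{n\rho^k}.
$$

*Proof.* Fix the learner's random seed. Give expert $i$ an independent tape $S_i$. For each round, the tape holds a uniform number in $[0,1]$ and a uniform risky action. The expert recommends that action when the number is below $\theta_t$.

A transcript $w$ lists the time, action and bit of every risky play. There are at most $(2KT)^X$ transcripts. A transcript determines all the rates, so a transcript and a tape together determine the hits for that tape.

Let $F(w,S)=1$ if tape $S$ has at least $k+1$ hits in $w$ and the first $k$ of them have bit 1. Otherwise let $F(w,S)=0$. Put $\bar F(w)=\mathbb E_SF(w,S)$.

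Let $\mathbb E_0$ refer to the null game, in which every bit is Bernoulli$(\rho)$. Condition on the tapes, and consider a history ending with the action that makes hit $k+1$ for $S_i$. When $i$ is secret, its probability is $\rho^{-k}$ times its null probability if the first $k$ hits have bit 1, and zero otherwise. Hence
$$
\Pr[\text{more than }k\text{ hits}]=\frac{1}{n\rho^k}\,\mathbb E_0\sum_{i=1}^nF(w,S_i).
$$

For fixed $w$, the variables $F(w,S_i)$ are i.i.d. Bernoulli. Since $e-1\le2$, we have $\mathbb E\exp\big(\sum_iF(w,S_i)-2n\bar F(w)\big)\le1$. Summing over $w$ and applying Jensen's inequality gives
$$
\mathbb E\max_w\Big(\sum_iF(w,S_i)-2n\bar F(w)\Big)\le X\ln(2KT).
$$

It remains to bound $\rho^{-k}\mathbb E_0\bar F(w)$. By the same change of measure, this is the probability of more than $k$ hits when the secret expert is an *additional* expert whose recommendations are never shown.

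In that game, a risky play is a hit with conditional probability $\theta_t/(K-1)$. These probabilities sum to at most $\nu$. So the number of hits has mean at most $\nu$, and its martingale part has variance at most $\nu$. Markov's and Chebyshev's inequalities give the two terms in the minimum. ∎

To apply the lemma to an arbitrary learner, switch it permanently to the safe action just before it would exceed a limit. The lemma then bounds the hits made within the limits.

From (1) and $K\le2(K-1)$ we get
$$
T/\max\{V,B\}\le\sqrt{2\Lambda}\,e^\Lambda.\tag{8}
$$
Whenever (2) is assumed, we set
$$
\kappa=\frac{\ln N}\Lambda=\frac{B^2}{(K-1)T},\qquad\rho=\frac{\max\{V,B\}}{\Lambda T}.
$$
Then $\Lambda,\kappa\to\infty$, $\kappa=o(B)$, $B=o(T)$ and $\rho\to0$. By (8), $\ln(1/\rho)\le(1+o(1))\Lambda$.

**Corollary 9.** *Assume (2), fix $\omega\in(0,1]$ and $\varepsilon\in(0,1)$, and let $n=\lfloor N^\omega\rfloor$. With probability $1-o(1)$, uniformly over learners, at most $\kappa$ hits occur while the exposure is at most $(1-\varepsilon)\omega B^2/T$.*

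*Proof.* Use $\nu=(1-\varepsilon)\omega\kappa$, $k=\lfloor(1-\varepsilon/2)\omega\kappa\rfloor$ and $X=T$. The first term in Lemma 8 is $O(1/\kappa)$. For the second, $n\rho^k\ge N^{\varepsilon\omega/4}$ eventually, while $T\ln(2KT)=N^{o(1)}$. ∎

## Appendix B. Proofs for Lower Bounds

### B.1 A common construction

Let $\mathcal X=[K]^N$, with the coordinates as policies. The environment can then dictate every policy's recommendation.

Take $J$ independent copies of the game in Appendix A, called *layers*. Layer $j$ has $N_j$ experts and rates $\theta_{j,t}$, with $\prod_jN_j\le N$. A policy selects one expert per layer. It follows the first of them that recommends a risky action, and plays safe if none does. Spare policies always play safe. Let $\pi^*$ select the secret experts.

In each round, each layer tosses a *decoy* coin with heads probability $\rho$. A layer *marks* a risky action if its secret expert recommends that action or its coin shows heads.

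Given a gap $\sigma_t\ge0$ and heights $h_{j,t}\in[\sigma_t,1]$, let $\bar h_t=\max_jh_{j,t}$. Set $m_t(1)=\ell_t(1)=\bar h_t-\sigma_t$. For risky $a$, set $m_t(a)=\bar h_t$ and
$$
\ell_t(a)=\begin{cases}\bar h_t-h_{j,t},&\text{if $j$ is the first layer marking }a,\\ \bar h_t,&\text{if no layer marks }a.\end{cases}
$$
An *idle* round has zero rates, gap and heights.

**Regret.** Define three indicators.

- $z_{j,t}=1$ if the secret expert of layer $j$ recommends a risky action.
- $H_{j,t}=1$ if $a_t$ is risky and $j$ is the first layer whose secret expert recommends it.
- $Y_t=1$ if $a_t$ is risky and no secret expert recommends it. We call such a play a *probe*.

Our parameters will satisfy $\sigma_t\ge J\rho\bar h_t$. All terms of
$$
r_t=\sum_j(h_{j,t}-\sigma_t)(z_{j,t}-H_{j,t})+(\sigma_t-J\rho\bar h_t)Y_t\tag{9}
$$
are then nonnegative. Let $Z_t=\sum_jz_{j,t}$. Averaged over the decoy coins, the regret against $\pi^*$ in round $t$ is at least
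$$
r_t-\bar h_t\big((J-1)\rho\,\mathbf 1[Z_t=1]+(J+2)\,\mathbf 1[Z_t\ge2]\big).\tag{10}
$$
To see this, compare both players with the safe action. A probe loses at least $\sigma_t-J\rho\bar h_t$ on average. If only $z_{j,t}$ is nonzero, then $\pi^*$ gains $h_{j,t}-\sigma_t$ unless an earlier layer has a decoy, and a hit has zero regret. If $Z_t\ge2$, then $r_t\le(J+1)\bar h_t$ and the regret is at least $-\bar h_t$. The correction in (10) vanishes when $J=1$.

**Budget.** We have $\xi_t^2\le\bar h_t^2$, and the conditional means of the $\xi_t^2$ sum to at most
$$
M=\sum_{t,j}(\theta_{j,t}+\rho)h_{j,t}^2.
$$
If the parameters are constant in time and $M\le V$, each choice of secrets gives a valid stochastic environment.

In the other two settings, make round $t$ and all later rounds idle as soon as the error before round $t$ exceeds $V-\bar h_t^2$. This enforces the budget, and the decision precedes the decoy coins. If the parameters ignore the learner, the result is a mixture of oblivious environments.

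Call an unmodified run *affordable* if $\mathcal E+\max_t\bar h_t^2\le V$. Such runs are never cut short. Since $r_t\ge0$, it suffices in every setting to bound $\mathbb E\big[\mathbf 1[\text{affordable}]\sum_tr_t\big]$ from below and subtract the expected correction in (10).

In B.3 and B.4, for fixed $J$ and $\varepsilon$, we will have
$$
\theta_{j,t}=O(B/T),\qquad\bar h_t=O(R/B),\qquad M\le(1-\varepsilon+o(1))V.\tag{11}
$$
The total expected correction is then $O(R\rho+RB/T)=o(R)$. Also $\bar h_t^2=O(V/B)=o(V)$, so the martingale part of $\mathcal E$ has variance $o(V^2)$. The run is therefore affordable with probability $1-o(1)$.

### B.2 The lower bound in Theorem 1

First suppose $B$ exceeds a large universal constant. Then so does $N\ge KT\ge B$. Take $J=1$, $N_1=N$, and
$$
h=\min\{1,\sqrt{V/B}\},\qquad\sigma=\frac h2,\qquad\theta=\frac B{32T},\qquad\rho=\frac{\max\{V,B\}}{32T}.
$$
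Let $X=\lfloor B/64\rfloor$, $\nu=X\theta/(K-1)$ and $k=\lfloor16\nu\rfloor$. Then $k\le X/2$ and $k\le\ln N/(128\Lambda)$. By (8), $\ln(1/\rho)\le5\Lambda$, so $N\rho^k\ge N^{0.9}$. Moreover, $X\ln(2KT)\le\sqrt{N\ln N}\,\ln(2N)$.

We bound three bad events.

- By Lemma 8, the first $X$ risky plays contain more than $k$ hits with probability at most $1/4$.
- By Chebyshev's inequality, $\sum_tz_{1,t}<X$ with probability at most $128/B\le1/8$.
- Since $M\le V/16$ and $h^2\le V/2$, the run is unaffordable with probability at most $1/8$.

Suppose none occurs. If the learner makes at least $X$ risky plays, at least $X-k$ are probes. Otherwise $\sum_t(z_{1,t}-H_{1,t})\ge X-k$. In both cases $\sum_tr_t\ge hX/8$. The expected regret is thus at least $hX/16=\Omega(R)$.

If $B$ is bounded, then $R=O(h)$ for $h=\min\{1,\sqrt V\}$. Use zero predictions, and two policies that always recommend actions 1 and 2. Pick one of these actions uniformly in advance. In an *active* round it has loss 0 and all other actions have loss $h$. In other rounds all losses are 0.

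Make only round 1 active or, in the stochastic setting, make each round active with probability $1/T$. An active round occurs with probability at least $1-1/e$, and the first one costs at least $h/2$ in expectation. ∎

### B.3 Theorem 2: stochastic and oblivious lower bounds

Fix $\varepsilon$ and $J$, and write $T_t=T-t+1$. We use the following time profiles. In the oblivious cases, rounds with $T_t<\varepsilon T$ are idle.

| Setting | $w_t$ | $b_t$ | $\beta$ |
|---|---|---|---|
| Stochastic | $1$ | $1$ | $1$ |
| Oblivious, large error | $\sqrt{T/T_t}$ | $1$ | $2$ |
| Oblivious, small error | $\sqrt{T/T_t}$ | $w_t^{-1/2}$ | $4/3$ |

Let $A_t=\frac1{\beta T}\sum_{s<t}w_sb_s$. In the oblivious cases, $b_t/w_t=(T_t/T)^{1/\beta}$, and comparison with an integral gives $A_t=1-b_t/w_t+o(1)$. So in all cases $b_t/w_t$ is nonincreasing and
$$
A_t+b_t/w_t\ge1-o(1),\qquad A_{\rm end}\ge1-\sqrt\varepsilon-o(1),\tag{12}
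$$
where $A_{\rm end}$ sums over all non-idle rounds.

For a continuous $f:[0,1]\to[2,\infty)$, put $f_j=f(j/J)$ and
$$
I_1=\frac1J\sum_j\frac{j/J}{f_j-1},\qquad I_2=\frac1J\sum_j\frac{f_j^2}{f_j-1},
$$
$$
X=(1-\varepsilon)B\sqrt{\beta/I_1},\qquad X_j=\frac{jX}J,\qquad\theta_j=\frac X{\beta TJ(f_j-1)}.
$$
Then $\sum_j\theta_jX_j=(1-\varepsilon)^2B^2/T$. The shares $\omega_j=\theta_jX_j/\sum_i\theta_iX_i$ are positive constants. Use
$$
N_j=\lfloor N^{\omega_j}\rfloor,\qquad\theta_{j,t}=\theta_jw_t,\qquad\sigma_t=\sigma b_t,\qquad h_{j,t}=\sigma f_jb_t.
$$

For large error, take $f\equiv2$ and $\sigma=\frac12$. Then $M=O(B+V/\Lambda)=o(V)$.

For small error, take $\sigma^2=(1-\varepsilon)\beta V/(XI_2)$, which tends to zero. Since $w_tb_t^2=1$, we get $M\le(1-\varepsilon)V+O(V/\Lambda)$. So (11) holds in both cases.

**Each layer stays hidden until enough probes are made.** To apply Corollary 9 to layer $j$, regard all other layers as the learner's private randomness. If an earlier layer's secret expert recommends $a_t$, the loss does not depend on layer $j$. We count that round as a safe play in layer $j$'s game.

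The hits in this game are then the $H_{j,t}$, and its risky plays are indicated by $Y_t+\sum_{i\ge j}H_{i,t}$. With probability $1-o(1)$, every layer $j$ has at most $\kappa$ hits as long as
$$
\sum_{s\le t}w_s\Big(Y_s+\sum_{i\ge j}H_{i,s}\Big)\le\frac{X_j}{1-\varepsilon}.\tag{13}
$$

Let $P_t=\sum_{s\le t}w_sY_s$. On this event, $P_t\le X_j$ implies that every layer $i\ge j$ has had at most $\kappa$ hits by time $t$. Otherwise, consider the first time some such layer $i$ exceeds $\kappa$. The left side of (13) for layer $i$ is then at most $X_j+O(\kappa)\le X_i/(1-\varepsilon)$, a contradiction.

**Each layer contributes about $\sigma X/J$.** By Kolmogorov's inequality, with probability $1-o(1)$ all partial sums of $b_t(z_{j,t}-\theta_jw_t)$ are $o(B)$.

If $P_t$ never exceeds $X_j$, the terms of layer $j$ in (9) therefore sum to at least $\frac{\sigma X}JA_{\rm end}-o(R)$.

Otherwise, let $\tau_j$ be the first time $P_t>X_j$. The same terms sum to at least $\frac{\sigma X}JA_{\tau_j}-o(R)$. In addition, a probe at time $t$ costs $(1-o(1))\sigma b_t/w_t$ per unit increase of $P_t$. Charge the increase across $[X_{j-1},X_j]$ to layer $j$. This adds at least $(1-o(1))\frac{\sigma X}J\,b_{\tau_j}/w_{\tau_j}$.

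Summing over layers and using (12), we get $\sum_tr_t\ge(1-\sqrt\varepsilon-o(1))\sigma X$ with probability $1-o(1)$.

**The constants.** Now let $\varepsilon\to0$ and $J\to\infty$. For large error, $I_1\to\frac12$ and $\sigma X/B\to\sqrt{\beta/2}$. This is $1/\sqrt2$ in the stochastic setting and $1$ in the oblivious setting. The latter bound also applies to adaptive adversaries.

For small error, $(\sigma X/R)^4$ approaches $\beta^3/(I_1I_2^2)$. Choose $f(x)=1+\sqrt{1+(\alpha^2-1)x}$ with $\alpha=1+2\sqrt3$. The substitution $v=f(x)-1$ gives
$$
I_1\to\int_1^\alpha\frac{2(v^2-1)}{(\alpha^2-1)^2}\,dv=\frac{2(\alpha+2)}{3(\alpha+1)^2},\qquad I_2\to\int_1^\alpha\frac{2(v+1)^2}{\alpha^2-1}\,dv=\alpha+1.
$$
Hence $1/(I_1I_2^2)\to\frac3{2(\alpha+2)}=\sqrt3-\frac32$. The constant is $\beta^{3/4}c_*$, as claimed. ∎

### B.4 Theorem 2: the adaptive lower bound for small error

Use one layer with $N$ experts. Let $\chi_t=\mathbf 1[a_t\ne1]$, $\bar\theta=(1-\varepsilon)B/T$ and $s_1=1$. Set
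$$
\theta_t=\bar\theta s_t\sqrt{\frac T{T_t}},\qquad h_t^2=\frac{(1-\varepsilon)V}{T\theta_t},\qquad\sigma_t=\frac{h_t}4,\qquad s_{t+1}=s_t\Big(1-\frac{\chi_t}{2\theta_tT_t}\Big).
$$
All rounds become idle once $T_t<\varepsilon T$ or $s_t<\varepsilon$. Until then, $\theta_t=\Theta(B/T)$ and $h_t=\Theta(\sqrt{V/B})$, and both tend to zero. Also $M\le(1-\varepsilon)V+O(V/\Lambda)$, so (11) holds.

Expanding $s_{t+1}^2$ gives $\chi_t\theta_t=\bar\theta^2T(s_t^2-s_{t+1}^2)+\chi_t/(4T_t)$. The exposure is therefore at most $\bar\theta^2T+1/(4\varepsilon)$, which is eventually below $(1-\varepsilon)B^2/T$. By Corollary 9, there are $o(B)$ hits with probability $1-o(1)$.

The martingale $\sum_th_t(z_{1,t}-\theta_t)$ has variance at most $V=o(R^2)$. So with probability $1-o(1)$,
$$
\sum_tr_t\ge(1-o(1))\sum_th_t\Big(\frac34\theta_t+\frac14\chi_t\Big)-o(R).
$$

Let $W_t=(1-\varepsilon)R\,s_t^{1/2}(T_t/T)^{3/4}$. In non-idle rounds $W_t=h_t\theta_tT_t$, and both $T_t$ and $\theta_tT_t$ tend to infinity uniformly. Hence
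$$
W_t-W_{t+1}=W_t\Big[1-\Big(1-\frac1{T_t}\Big)^{3/4}\Big(1-\frac{\chi_t}{2\theta_tT_t}\Big)^{1/2}\Big]\le(1+o(1))\,h_t\Big(\frac34\theta_t+\frac14\chi_t\Big).
$$
At the first idle round, $W_t\le\sqrt\varepsilon\,W_1$. Telescoping shows that the regret is at least $(1-\sqrt\varepsilon)(1-\varepsilon)R-o(R)$. Let $\varepsilon\to0$. ∎

## Appendix C. Omitted Details for Adversarial Environments

### C.1 Proof of Lemma 3

Fix a round and drop the index $t$. Let $\mathbb E_t$ average over $a_t$ only. Write $G(a)=y(a)-\Delta(a)=m(a^*)-\ell(a)$.

Since $0\le\eta D\le\frac12$, we have $q/2\le\bar q\le2q$. Also $\|\mu\|_1\le K\eta h\le\frac12$. So every heavy action has $p(a)\ge\bar q(a)/2\ge\eta h$, and the light actions have total $\bar q$-mass at most $8K\eta h$.

Inequality (4) follows from $p-\tilde q=\mu-\|\mu\|_1\tilde q$ and $\Delta\ge0$. We now prove (3).

**The comparator.** If $p(a)=0$, then $a$ is light and $c(a)\le\Delta(a)$, so $u(a)=0$. Thus every action satisfies
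$$
\mathbb E_tg(a)=u(a)-D(a)\ge\min\{y(a),c(a)\}-\Delta(a)=G(a)-(y(a)-c(a))_+.
$$
If $\phi(a)\ne a$, then $G(a)\le\xi-\frac1{2\eta}$ and $\mathbb E_tg(a^*)\ge-\xi$. Since $2\xi-\frac1{2\eta}\le2\eta\xi^2$, in all cases
$$
G(a)\le\mathbb E_tg(\phi(a))+(y(a)-c(a))_++2\eta\xi^2.\tag{14}
$$

**The normalizer.** Let $\Gamma=\frac1\eta\ln\sum_aq(a)e^{\eta g(a)}$, $Z=\sum_aq(a)e^{-\eta D(a)}$ and $z(a)=\eta u(a)/p(a)$. Then
$$
e^{\eta\Gamma}=Z\big(1+\bar q(a_t)(e^{z(a_t)}-1)\big).
$$
Jensen's inequality gives $1/Z=\sum_a\bar q(a)e^{\eta D(a)}\ge e^{\eta\langle\bar q,D\rangle}$. Therefore
$$
\mathbb E_t\Gamma\le-\langle\bar q,D\rangle+\sum_{a:\,p(a)>0}\frac{p(a)\bar q(a)}\eta\big(e^{z(a)}-1\big).
$$

For heavy $a$, we have $z(a)\le1$, so $e^z-1\le z+z^2$. Its term is at most $\bar q(a)y(a)+2\eta\xi^2$.

For light $a$, the term vanishes unless $u(a)>0$. In that case $c(a)>\Delta(a)$, and $p(a)\ge\mu(a)$ gives
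$$
z(a)\le L\,\frac{\min\{y(a),c(a)\}-\Delta(a)}{c(a)-\Delta(a)}\le L\,\frac{\min\{y(a),c(a)\}}{c(a)}\le L\min\Big\{1,\frac\xi{\varepsilon h}\Big\}.
$$
On $[0,L]$ we have $e^z-1\le z+z^2e^L/L^2$. The term is thus at most $\bar q(a)\big(\xi+\frac{e^L\xi^2}{\varepsilon hL}\big)$.

Finally, $\sum_{a\text{ heavy}}\bar q(a)G(a)\le\langle\tilde q,G\rangle+8K\eta h\xi$, because $G(a^*)\ge-\xi$. Together, these bounds give
$$
\mathbb E_t\Gamma\le\langle\tilde q,G\rangle+16K\eta h\xi+2K\eta\xi^2+\frac{8K\eta e^L\xi^2}{\varepsilon L}.\tag{15}
$$

**Summing over rounds.** Combine (14) at $a=\pi(x_t)$ with (15), and use $2+2K\le2Ke^L/L$:
$$
\langle\tilde q,\ell\rangle-\ell(a)\le\mathbb E_t[g(\phi(a))-\Gamma]+(y(a)-c(a))_++16K\eta h\xi+\frac{10K\eta e^L\xi^2}{\varepsilon L}.
$$
Here $g(\phi(a))-\Gamma=\frac1\eta\ln\frac{Q_{t+1}(\pi)}{Q_t(\pi)}$, which sums to at most $\frac{\ln N}\eta$. Taking expectations and using $\mathbb E\sum_{t\le n}\xi_t\le n\sqrt{V/T}$ proves (3). ∎

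### C.2 Proofs of Theorem 4 and Corollary 5

Let $C_0$ be a large universal constant. If $T<C_0d$, play $a_t^*$ in every round. The regret is at most $2\,\mathbb E\sum_t\xi_t\le2\sqrt{VT}$. In this range $\Lambda=\Theta(1)$ and $B=\Theta(T)$, so both claims hold.

Assume from now on that $T\ge C_0d$. Then $B=\sqrt{(K-1)T\ln N/\Lambda}\le\sqrt{dT}$.

**A common tuning.** Theorems 4, 6 and 7 use $L=\Lambda-\ln\Lambda\ge\max\{1,\Lambda/2\}$. They use $h=1$ if $V\ge B$, and $h=\Theta(\sqrt{V/B})$ otherwise. In both cases $hB=\Theta(R)$ and $r:=h^2T/V=\Omega(e^\Lambda)$.

For a constant $\gamma>0$, let $\eta_0=\frac1h\sqrt{\frac{L\ln N}{\gamma(K-1)T}}$. Then
$$
\frac{\ln N}{\eta_0}=\gamma\,\frac{\eta_0(K-1)h^2T}L=\sqrt{\frac{\gamma\Lambda}L}\;hB,\tag{16}
$$
and for any $\eta$,
$$
T\zeta=\frac{\eta Kh^2T}L\Big(\frac{16L}{\sqrt r}+\frac{10e^L}{\varepsilon r}\Big)=O\Big(\frac\eta{\eta_0}\cdot\frac R{\varepsilon\Lambda}\Big).\tag{17}
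$$
Also $K\eta_0h=O(\sqrt{\Lambda d/T})$. This is at most $\frac12$ for large $C_0$, and tends to zero under (2).

**Theorem 4.** Take $c_t(a)=h$, $\varepsilon=1$, $\gamma=\frac14$ and $\eta=\eta_0$. Since $\Delta_t(a_t^*)=0$ and $\Delta(h-\Delta)\le h^2/4$, we have $\langle\mu_t,\Delta_t\rangle\le\eta(K-1)h^2/(4L)$. By (5), (16) and (17),
$$
\mathrm{Reg}\le\sqrt{\Lambda/L}\;hB+\mathrm{Bias}_T+O(R/\Lambda).
$$
If $V\ge B$, then $h=1$ and the bias is zero. Otherwise take $h=\frac12\sqrt{V/B}$. Since $(y-h)_+\le y^2/(4h)$, we get $hB+\mathrm{Bias}_T\le\sqrt{VB}$. Finally, $\sqrt{\Lambda/L}=1+O(\ln\Lambda/\Lambda)$. ∎

**Corollary 5.** Take $L=\varepsilon=1$, constant caps $h=\sqrt{V/T}+\sqrt{V_0}\,(dT)^{-1/4}$, and $\eta=h^{-1}\sqrt{\ln N/(KT)}$. Then $K\eta h=\sqrt{d/T}\le\frac12$. The bias against $\pi^*$ is at most $V_0/(4h)$. Since $V\le h^2T$, every other term in (5) is $O(h\sqrt{dT})$. ∎

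### C.3 Proof of Theorem 6

Fix $\varepsilon$, draw $U$ uniformly from $[0,1]$, and let $U'=\max\{U,\varepsilon\}$. Run Algorithm 1 with $\eta=\eta_0/(2U')$ and the caps (6) at level $hU'$.

The environment is independent of $U$, so we may average (5) over $U$ round by round. The first term averages to $(1+\varepsilon^2)\ln N/\eta_0$. By (7) and monotonicity, the bias averages to at most $V/(2h)$. By (17), $T\zeta=o(R)$.

Consider an action with gap $xh/2$. If $x>1$, it receives no exploration. Otherwise its average exploration cost per round is at most $\eta_0h^2/L$ times
$$
\varepsilon+\int_x^1\frac{\frac x2(v-\frac x2)}{2v}\,dv=\varepsilon+\frac{x(1-x)}4+\frac{x^2\ln x}8\le\varepsilon+\frac{x(1-x)}{4(1+x)}\le\varepsilon+\frac{(\sqrt2-1)^2}4.
$$
Here we used $\ln x\le2(x-1)/(x+1)$ on $(0,1]$. The action $a_t^*$ costs nothing.

Take $\gamma=(\sqrt2-1)^2/4$ and $h=\frac12\gamma^{-1/4}\sqrt{V/B}$. By (16), up to a factor $1+O(\varepsilon)+o(1)$, the regret is at most
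$$
2\sqrt\gamma\,hB+\frac V{2h}=2\gamma^{1/4}\sqrt{VB}.\tag{18}
$$
Since $2\gamma^{1/4}=\sqrt{2\sqrt2-2}$, letting $\varepsilon\to0$ slowly finishes the proof. ∎

## Appendix D. Omitted Details for Stochastic Environments

**Proof of Theorem 7.** Fix $\varepsilon$ and use the tuning of C.2 with $\eta=\eta_0T/n$. Fix a policy $\pi$. Let $\varrho_t$ be the expected regret of $\tilde q_t$ against $\pi$ in round $t$ of an uninterrupted run of Algorithm 1.

Since the data are i.i.d., every round from $\tau$ on has expected regret $\varrho_\tau$, given $\tau$. Averaging over $\tau$ and using (4), the regret is at most
$$
\sum_{t\le n}\frac{T+n+1-2t}n\,\varrho_t+\sum_{t\le n}\Big(1-\frac tn\Big)\mathbb E\langle\mu_t,\Delta_t\rangle+n\zeta.
$$
The coefficients of $\varrho_t$ are positive, decreasing, and at most $(T+n)/n$. By Lemma 3, every prefix sum of $\varrho_1,\dots,\varrho_n$ is at most the right side of (3). Summation by parts and (17) now give
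$$
\mathrm{Reg}\le\Big(1+\frac nT\Big)\Big(\frac{\ln N}{\eta_0}+\frac Tn\,\mathrm{Bias}_n\Big)+\sum_{t\le n}\Big(1-\frac tn\Big)\mathbb E\langle\mu_t,\Delta_t\rangle+o(R).\tag{19}
$$

*Large error.* The bias is zero, and the exploration sum is at most $\eta_0(K-1)T/(8L)$. Take $\gamma=\frac18$. By (16), the regret is at most $(1+O(\varepsilon)+o(1))B/\sqrt2$.

*Small error.* The error and gap of $\pi$'s action have the same joint law in every round. Also $v_t\ge hv$ for all $v\in(\frac{t-1}n,\frac tn]$. So (7) and monotonicity give $\frac Tn\mathrm{Bias}_n\le V/(2h)$.

The vector $\Delta_t$ also has a fixed law, so we may evaluate the exploration sum at a fixed gap $\delta h$. Gaps with $\delta=0$ or $\delta>\frac12$ contribute nothing. Any other action contributes at most $\eta_0h^2T/L$ times
$$
\int_{2\delta}^1(1-v)\,\delta\,(v-\delta)\,dv+O\Big(\varepsilon+\frac1n\Big)=\frac{\delta(1+\delta)(1-2\delta)^2}6+O\Big(\varepsilon+\frac1n\Big).
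$$
The error is uniform in $\delta$, because the integrand, extended by zero, has uniformly bounded variation.

The numerator has derivative $(2\delta-1)(8\delta^2+4\delta-1)$. The fraction is therefore maximized on $[0,\frac12]$ at $\delta=(\sqrt3-1)/4$, where it equals
$$
\gamma=\frac{\sqrt3-\frac32}{16}.
$$
With this $\gamma$ and $h=\frac12\gamma^{-1/4}\sqrt{V/B}$, the bound (19) reduces to (18), up to a factor $1+O(\varepsilon)+o(1)$. Here $2\gamma^{1/4}=c_*$.

In both cases, letting $\varepsilon\to0$ slowly completes the proof. ∎
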